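# The Computational Cost of Nonlinear Initialization for Low-Rank ReLU Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear low-rank approximation (NLRA): given a weight matrix $W$, find a rank-$r$ matrix whose ReLU layer is closest to that of $W$ on Gaussian inputs, up to additive error $\epsilon\|W\|_F^2$. Vodrahalli et al. (2022) introduced this problem to initialize low-rank networks. They stated that a search over singular vectors solves it exactly, in polynomial time for fixed $r$. We give a $2\times3$ counterexample and prove that the problem is NP-hard already at rank one. Under the Gap Exponential Time Hypothesis (Gap-ETH), we determine the optimal worst-case running time at every fixed rank: it is $2^{\Theta(1/\epsilon^2)}$, up to polynomial factors. For fixed small $\epsilon$ and growing rank, we prove NP-hardness and a Gap-ETH lower bound of $2^{\Omega(r/\epsilon^{2/3})}$. We complement this with a randomized algorithm whose exponential factor is $2^{O(r/\epsilon)}$ when $r\ge C/\epsilon^2$. Its exponent has the optimal dependence on $r$, while the best power of $1/\epsilon$ in this regime remains between $2/3$ and $1$. Unconditionally, we show that spanning an $\epsilon$-optimal solution takes $\Theta(r/\epsilon^2)$ singular vectors in the worst case.

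## 1 Introduction

Writing a weight matrix as a product of two thin factors lowers the cost of both training and inference. The factors need initial values, and a natural choice is to imitate a full-rank layer. Imitating the layer's *parameters* takes one singular value decomposition (SVD). This paper concerns the cost of imitating its *function*.

### 1.1 Low-Rank Factorized Networks

Spectral initialization (Khodak et al., 2021) truncates the SVD of a full-rank matrix $W\in\mathbb R^{d\times m}$. Vodrahalli et al. (2022) instead minimize the squared difference between the two layers' outputs on a Gaussian input. They report better ImageNet accuracy using gradient methods for this objective.

Their ReLU SVD theorem (Theorem 3.3 and Algorithm 3 there) states that some $r$ left singular vectors of $W$ span an optimal solution. This would give an exact algorithm with $\binom dr$ candidates. They suggest that other input distributions might make the problem hard, and they ask for its complexity when the rank is not constant. We show that it is hard with Gaussian inputs, at every rank.

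### 1.2 Low-Rank Approximation Theory

Fitting one ReLU is hard, under complexity assumptions, for Gaussian inputs with adversarial labels (Goel et al., 2019; Diakonikolas et al., 2023). For arbitrary training sets, Goel et al. (2021) give an algorithm exponential in $1/\epsilon^2$ and a matching conditional lower bound. These results do not cover NLRA, where every target neuron is a known, noiseless ReLU and the only difficulty is the rank constraint. Zhang and Saab (2025) analyze ReLU-aware compression as a statistical recovery problem.

NLRA is a form of subspace approximation. For losses depending on the distance to the subspace, Clarkson and Woodruff (2015) give schemes exponential in $\mathrm{poly}(r/\epsilon)$ and prove hardness at inverse-polynomial accuracy. The ReLU loss depends instead on the angle to the subspace, and has a kink at right angles. Near the kink it resembles $\ell_1$ principal component analysis, whose NP-hardness was observed by McCoy and Tropp (2011). Our fixed-rank reduction builds on the relation between that problem and maximization over sign vectors. The reduction for growing rank is different, and uses both the concave and the convex ranges of the loss.

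### 1.3 Contributions

We ask two questions.

1. *How close to optimal can a solution built from a few singular vectors be?*
2. *How must the running time of any NLRA algorithm depend on rank and accuracy?*

Our results are:

1. A counterexample to the ReLU SVD theorem, and the sharp worst-case count $\Theta(r/\epsilon^2)$ of singular vectors needed for small $\epsilon$ (Example 3.1, Theorem 3.2).
2. NP-hardness at every fixed rank, a Gap-ETH lower bound of $2^{\Omega(1/\epsilon^2)}$, and a matching algorithm (Theorems 3.3 and 4.1).
3. NP-hardness at fixed small $\epsilon$ when the rank grows, with a Gap-ETH lower bound of $2^{\Omega(r/\epsilon^{2/3})}$ (Theorem 3.4).
4. A randomized algorithm with exponent $O(r/\epsilon)$ for $r\ge C/\epsilon^2$ (Theorem 4.2).

The lower bounds are for worst-case $W$. They do not concern randomly sampled weights or dispute the experiments of Vodrahalli et al.

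### 1.4 Paper Outline

Section 2 rewrites NLRA as an optimization over subspaces. Section 3 states the lower bounds, Section 4 gives the algorithms, and Section 5 concludes. Appendix A contains the proofs.

## 2 Nonlinear Low-Rank Approximation

Let $\sigma(z)=\max(0,z)$, applied entrywise.

**Problem 2.1 (NLRA).** Given $W\in\mathbb R^{d\times m}$, $1\le r<d$ and $\epsilon\in(0,1)$, put
$$\mathcal R(Y)=\mathbb E_{x\sim\mathcal N(0,I)}\|\sigma(x^\top Y)-\sigma(x^\top W)\|^2,\qquad \mathrm{opt}=\min_{\operatorname{rank}Y\le r}\mathcal R(Y).$$
Find an *$\epsilon$-optimal* matrix: a $Y$ of rank at most $r$ with $\mathcal R(Y)\le\mathrm{opt}+\epsilon\|W\|_F^2$.

This is the problem of Vodrahalli et al., with the error made scale-invariant. Since $\mathrm{opt}\le\|W\|_F^2/2$, our lower bounds also apply to multiplicative $(1+\epsilon)$-approximation.

Discard zero columns and write $W_i=\sqrt{a_i}\,u_i$ with $\|u_i\|=1$. We call $u_i$ the *direction* of the column and $a_i$ its *weight*. Define
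$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad h(\rho)=\kappa(\rho)^2,\qquad g(t)=h(\sqrt t).$$
Here $\kappa$ is the arc-cosine kernel of Cho and Saul (2009). For $0\preceq X\preceq I$, let
$$F(X)=\sum_i a_i\,g(u_i^\top Xu_i).$$
All projections below are orthogonal. The next lemma is essentially the first step of the analysis of Vodrahalli et al., and that step is correct.

**Lemma 2.2 (Subspace Form).** Let $P\ne0$ be a projection. The minimum of $\mathcal R(Y)$ over matrices with columns in the range of $P$ is $\frac12(\|W\|_F^2-F(P))$, and a minimizer has a closed form.

Thus NLRA amounts to maximizing $F$ over rank-$r$ projections. We write $F^*$ for the maximum.

**Definition 2.3 (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017).** Gap-ETH asserts that there are $c,\delta>0$ with the following property. No randomized $O(2^{cN})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\delta N$ clauses.

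## 3 Lower Bounds for the ReLU Activation

In the statements below, $c$, $C$ and $\epsilon_0$ are positive absolute constants.

### 3.1 The Limits of ReLU SVD

**Example 3.1.** Let $r=1$ and
$$W=\begin{pmatrix}1&0&0\\0&0.7&0.7\end{pmatrix}.$$
The singular values are distinct, and the left singular vectors are $e_1,e_2$. The better of the two gives $F=1+0.98/\pi^2<1.100$. The line through $e_1+e_2$ gives $F=0.99\,(3/4+1/\pi)^2>1.129$. Hence no singular vector spans an optimal solution.

The proof of the ReLU SVD theorem fails where it takes the left singular vectors of $Y$ to be those of $W$. An approximate version survives if more singular vectors are allowed.

**Theorem 3.2 (Number of Singular Vectors).** Let $r\ge1$ and $\epsilon\le\epsilon_0$.

1. Every $W$ has an $\epsilon$-optimal solution with columns in the span of its top $\min(d,\lceil r/\epsilon^2\rceil)$ left singular vectors.
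2. Some $W$ with distinct singular values has no $\epsilon$-optimal solution with columns in the span of at most $cr/\epsilon^2$ left singular vectors, however they are chosen.

### 3.2 Hardness at Fixed Rank

**Theorem 3.3 (Fixed Rank).** Fix any $r\ge1$. Rank-$r$ NLRA is NP-hard for $\epsilon=c/\sqrt m$. Under Gap-ETH, no randomized algorithm solves it for all $\epsilon$ in time $2^{c/\epsilon^2}\mathrm{poly}(d,m)$.

Unless P = NP, then, no algorithm achieves the guarantee stated for ReLU SVD, even if it may also use time polynomial in $1/\epsilon$.

*Sketch.* Take $W$ to be the incidence matrix of a regular graph on $n$ vertices. Any line is almost orthogonal to most columns, so the expansion $h(\rho)=1/\pi^2+\rho/\pi+O(\rho^2)$ governs the objective. The linear term has order $n^{-1/2}$ and encodes the maximum cut. The remainder has order $n^{-1}$.

### 3.3 Hardness at Growing Rank

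**Theorem 3.4 (Growing Rank).** Fix any $\epsilon\le\epsilon_0$, and let $r$ be part of the input. Then NLRA is NP-hard. Under Gap-ETH, no randomized algorithm solves it in time $2^{cr/\epsilon^{2/3}}\mathrm{poly}(d,m)$, even if the polynomial depends on $\epsilon$.

In particular, Gap-ETH excludes time $f(\epsilon)\,(1/\epsilon)^{O(r)}\mathrm{poly}(d,m)$ for every function $f$.

*Sketch.* Each dimension of the subspace stores $k$ signs, in coordinates of size about $k^{-1/2}$. Columns in the concave range of $g$ fix the sizes of these coordinates. Lighter columns in the convex range compare their signs. The resulting gap has order $k^{-3/2}$, so rank $r$ and accuracy $\epsilon$ accommodate about $r/\epsilon^{2/3}$ Boolean variables.

## 4 Approximation Schemes

**Theorem 4.1 (Any Rank).** NLRA can be solved deterministically in time $2^{O(r^2/\epsilon^2)}\mathrm{poly}(d,m)$.

This algorithm enumerates approximate bases of the subspace, and it matches Theorem 3.3 for fixed $r$. To make the exponent linear in $r$, we enumerate only the residuals $s_i=1-\|Pu_i\|^2$ and recover the subspace by convex optimization. Define
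$$D(s,s')=s^{3/2}-s'^{3/2}-\tfrac32\sqrt{s'}\,(s-s')\ge0.$$

**Algorithm 1 (Guess, Relax and Round).** *Input:* $W$ with $\|W\|_F=1$, rank $r$, accuracy $\epsilon$.

1. List the $2^{O(r/\epsilon)}$ candidate residual vectors $s'$ of Lemma A.6.
2. For each $s'$, maximize the concave function
$$F_{s'}(X)=F(X)-100\sum_i a_iD(1-u_i^\top Xu_i,\,s_i')$$
to within $\epsilon$ over $\{0\preceq X\preceq I,\ \operatorname{tr}X=r\}$.
3. Keep the solution $X$ with the largest $F(X)$.
4. With $\theta=r^{-1/2}$, round $(1-\theta)X\oplus\frac\theta2I_{2r}$ to a rank-$r$ projection using Lemma A.7.
5. Choose an $r$-dimensional subspace containing the range of its upper-left $d\times d$ block. Return the corresponding matrix from Lemma 2.2.

**Theorem 4.2 (Large Rank).** For $r\ge C$, Algorithm 1 runs in time $2^{O(r/\epsilon)}\mathrm{poly}(d,m)$, and its output is $O(\epsilon+r^{-1/2})$-optimal with probability at least $2/3$. Consequently, NLRA can be solved in randomized time $2^{O(r/\epsilon)}\mathrm{poly}(d,m)$ whenever $r\ge C/\epsilon^2$.

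Together, the two theorems give time $2^{O(r/\epsilon+1/\epsilon^6)}\mathrm{poly}(d,m)$ for all parameters. Theorem 4.2 also shows that the exponents $\Omega(r)$ and $\Omega(1/\epsilon^2)$ cannot be multiplied into a general lower bound.

## 5 Conclusion

Matching the function of a ReLU layer is NP-hard even with Gaussian inputs and a rank-one budget. Under Gap-ETH, the optimal exponent is $\Theta(1/\epsilon^2)$ at fixed rank and $\Theta(r)$ at fixed small accuracy parameter $\epsilon$.

We have not determined the joint dependence on the two parameters. It remains to 1) close the gap between $r/\epsilon^{2/3}$ and $r/\epsilon$ at large rank; 2) find the exponent for $1\ll r\ll1/\epsilon^2$; and 3) treat non-homogeneous activations such as Swish.

## A Proofs

### A.1 Background on the ReLU Kernel

**Lemma A.1 (Shape of the Loss).**

(a) On $[0,1]$, $h$ is convex, with $h(0)=1/\pi^2$, $h(1)=1$ and $1/\pi=h'(0)\le h'\le2$.

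(b) For $\rho_0\in[0,\frac12]$ and $\rho\in[0,1]$,
$$0\le h(\rho)-h(\rho_0)-h'(\rho_0)(\rho-\rho_0)\le3(\rho-\rho_0)^2.$$

(c) For $0<x\le10^{-4}$ and $t\in[0,1]$,
$$g(t)\le g(x)+g'(x)(t-x)-\frac{(\sqrt t-\sqrt x)^2}{10\sqrt x}.$$

(d) The function $g(t)-100(1-t)^{3/2}$ is concave on $[0,1]$, and $g''(t)\to+\infty$ as $t\to1$.

*Proof.* We have $\kappa'=1-\arccos(\rho)/\pi$ and $\kappa''=1/(\pi\sqrt{1-\rho^2})$. Hence $h''=2\kappa'^2+2\kappa\kappa''$ is positive, is at most $3/\sqrt{1-\rho^2}$, and diverges at $1$. Evaluating $h$ and $h'$ at the endpoints gives (a).

For (b), the point $y=\rho_0+\theta(\rho-\rho_0)$ satisfies $1-y^2\ge(1-\theta)/2$. So the Taylor remainder is at most $3\sqrt2\,(\rho-\rho_0)^2\int_0^1\sqrt{1-\theta}\,d\theta\le3(\rho-\rho_0)^2$.

For (c), substitute
$$\sqrt t-\sqrt x=\frac{t-x}{2\sqrt x}-\frac{(\sqrt t-\sqrt x)^2}{2\sqrt x}$$
into the linear term of (b). Then use $h'\ge1/\pi$ and $\frac1{2\pi\sqrt x}-3\ge\frac1{10\sqrt x}$.

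For (d), put $\rho=\sqrt t$, so that $g''(t)=(\rho h''(\rho)-h'(\rho))/(4\rho^3)$. This is negative for $\rho\le0.1$ and at most $75/\sqrt{1-t}$ otherwise. The last expression is the second derivative of $100(1-t)^{3/2}$. Divergence of $g''$ follows from that of $h''$. ∎

*Proof of Lemma 2.2.* If $y,w$ have cosine $\rho$, then $\mathbb E\,\sigma(x^\top y)\sigma(x^\top w)=\frac12\|y\|\|w\|\kappa(\rho)$ (Cho and Saul, 2009). Column $i$ therefore contributes
$$\tfrac12\big(a_i+\|Y_i\|^2-2\sqrt{a_i}\,\|Y_i\|\kappa(\rho)\big).$$
The function $\kappa$ is nonnegative and increasing on $[-1,1]$. The largest available cosine is $\|Pu_i\|$, attained along $Pu_i$, or along any direction in the range if $Pu_i=0$. The best length is then $\sqrt{a_i}\,\kappa(\|Pu_i\|)$, which leaves error $\frac12a_i(1-h(\|Pu_i\|))$. ∎

We use two consequences of Lemma A.1(a). First, $F$ is monotone in the semidefinite order. So if $0\preceq X\preceq I$ and the range of a projection $P$ contains that of $X$, then $F(P)\ge F(X)$. Second, if $V,V'\in\mathbb R^{d\times r}$ have operator norm at most one, Cauchy–Schwarz gives
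$$|F(VV^\top)-F(V'V'^\top)|\le2\|W\|_F\,\|W^\top(V-V')\|_F.\tag{1}$$

### A.2 Problem Statement Remarks

**Remark A.2 (Precision).** Our algorithms need eigendecompositions and convex optimization only to inverse-polynomial accuracy, and we suppress polynomial dependence on bit length. Our reductions use real entries. These can be rounded to rationals, because $\sqrt{\mathcal R(Y)}$ is $1$-Lipschitz in $W$ in the Frobenius norm, uniformly in $Y$. Since $\mathcal R$ has a closed form, an NLRA algorithm estimates $F^*$ to within $2\epsilon\|W\|_F^2$.

**Remark A.3 (Shape of $W$).** Vodrahalli et al. take $W$ to have full rank with $d<m$. Appending the columns of $\zeta I_d$ ensures this and changes $\mathrm{opt}$ by at most $\zeta^2d/2$. Taking $\zeta$ small, the hardness results hold under that restriction too.

Write $\mathrm{mc}(G)$ for the size of a maximum cut of $G$. We use the following standard consequence of the linear-size reductions of Papadimitriou and Yannakakis (1991).

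**Fact A.4 (Gap Max-Cut).** For every $\delta>0$ there are constants $\Delta,\gamma>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to pairs $(G,K)$, as follows. The loopless multigraph $G$ has $n=\Theta(N)$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable, then $\mathrm{mc}(G)\ge K$. If every assignment violates at least $\delta N$ clauses, then $\mathrm{mc}(G)\le K-\gamma n$.

Fix a sufficiently small $\delta$. Distinguishing the two cases is NP-hard by the PCP theorem (Arora et al., 1998), and takes time $2^{\Omega(n)}$ under Gap-ETH. We treat $\Delta,\gamma$ as absolute constants.

We may assume that $G$ is $\Delta$-regular and $n$ is even. To arrange this, take two copies of $G$ and join the copies of each vertex $v$ by $\Delta-\deg v$ parallel edges. The new maximum cut is $2\,\mathrm{mc}(G)+\sum_v(\Delta-\deg v)$, attained by opposite cuts on the two copies.

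### A.3 Proofs for Section 3

#### A.3.1 Counting Singular Vectors

*Proof of Theorem 3.2.* Normalize $\|W\|_F=1$.

For part 1, let $V$ be an orthonormal basis of an optimal subspace. Let $\Pi$ project onto the top $\ell=\lceil r/\epsilon^2\rceil$ left singular vectors, where we may assume $\ell<d$. Every remaining squared singular value is at most $1/\ell$, so $\|W^\top(V-\Pi V)\|_F^2\le r/\ell\le\epsilon^2$. By (1), replacing $V$ with $\Pi V$ lowers $F$ by at most $2\epsilon$. Monotonicity and Lemma 2.2 finish the argument.

For part 2, let $k=\lfloor(30\epsilon)^{-2}\rfloor$ and $d=m=rk$. Take $W$ diagonal, with distinct positive weights $a_i\le2/d$ summing to one. Split the coordinates into $r$ groups of size $k$. The span of the groups' indicator vectors has $\|Pe_i\|=k^{-1/2}$ for every $i$. By Lemma A.1(b),
$$F^*\ge\frac1{\pi^2}+\frac1{\pi\sqrt k}.$$

Now let $P$ have rank at most $r$ and be supported on at most $d/16$ coordinates. Then $\sum_i\|Pe_i\|^2\le r$ and $\sum_i\|Pe_i\|\le\sqrt{rd}/4$, so
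$$F(P)\le\frac1{\pi^2}+\frac1{2\pi\sqrt k}+\frac6k.$$
For small $\epsilon_0$, the excess error is at least $1/(8\pi\sqrt k)>\epsilon$. Finally, $d/16\ge cr/\epsilon^2$. ∎

#### A.3.2 Fixed Rank

*Proof of Theorem 3.3.* Orient the edge set $E$ of $G$ arbitrarily. Let $u_i\in\mathbb R^E$ be the signed incidence vector of vertex $i$, divided by $\sqrt\Delta$. These are unit vectors. Each edge has two endpoints, so Cauchy–Schwarz gives $\sum_iu_iu_i^\top\preceq2I$. Moreover,
$$\max_{\|v\|=1}\sum_i|u_i^\top v|=\max_{z\in\{\pm1\}^n}\Big\|\sum_iz_iu_i\Big\|=2\sqrt{\mathrm{mc}(G)/\Delta}.\tag{2}$$

Give each $u_i$ weight $1/n$. Add $r-1$ new coordinate directions $e_1,\dots,e_{r-1}$, each of weight $1/r$. Then $1\le\|W\|_F^2\le2$. We claim that
$$0\le F^*-\left(\frac{r-1}r+\frac1{\pi^2}+\frac2{\pi n}\sqrt{\frac{\mathrm{mc}(G)}\Delta}\right)\le\frac{19r}n.\tag{3}$$

For the left inequality, take the span of the $e_j$ and a maximizer in (2), and apply Lemma A.1(b).

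For the right inequality, let $P$ have rank $r$. Its range contains a unit vector $v$ orthogonal to every $e_j$. Write $P=vv^\top+P'$ and $\delta=\sum_j(1-\|Pe_j\|^2)$. The $\mathbb R^E$ block of $P'$ has trace $\delta$, so $\sum_i\|P'u_i\|^2\le2\delta$.

Lemma A.1(a) gives $h(\rho)\le1-(1-\rho^2)/(2\pi)$ and $h(\|Pu_i\|)\le h(|u_i^\top v|)+2\|P'u_i\|$. Therefore
$$F(P)\le\frac{r-1}r-\frac\delta{2\pi r}+2\sqrt{\frac{2\delta}n}+\frac1n\sum_ih(|u_i^\top v|).$$
The two terms involving $\delta$ sum to at most $4\pi r/n$. By Lemma A.1(b) and (2), the last term is at most $\frac1{\pi^2}+\frac2{\pi n}\sqrt{\mathrm{mc}(G)/\Delta}+\frac6n$. This proves (3).

We may assume $\gamma n\le K\le\Delta n/2$. The values of $F^*$ in the two cases of Fact A.4 are then separated by at least
$$\frac{\sqrt2\,\gamma}{\pi\Delta\sqrt n}-\frac{19r}n.$$
Once $n$ exceeds a large multiple of $r^2$, accuracy $\epsilon=c'/\sqrt n$ distinguishes them, for an absolute $c'>0$. Since $d,m=\Theta(n)$ and $1/\epsilon^2=\Theta(n)$, both assertions follow. ∎

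#### A.3.3 Growing Rank

*Proof of Theorem 3.4.* Let $k$ be a sufficiently large even integer, and let $n$ be large compared with $k$. Implied constants are independent of $k$ and $n$.

**Preparing the graph.** We arrange that the vertices split into independent sets of size $k$, which we call *groups*. First add disjoint pairs of vertices, each joined by $\Delta$ edges, until $k$ divides the number of vertices. Color the graph greedily with $\Delta+1$ colors, and take $\Delta+1$ copies with the colors shifted cyclically. Every color class now has size divisible by $k$ and can be cut into groups. The maximum cut changes in a known way, and $n,\gamma$ change by constant factors. Write $b(i)$ for the group of vertex $i$.

**Parameters.** Set $x=10^{-4}$ and $\tau=(1-x)/k$. By Lemma A.1(d), we can fix $q$ so that
$$\varphi(y)=g\Big(\frac{q^2+y}{q^2+2}\Big),\qquad y\in[0,2],$$
has $\varphi''(x)>0$. Let $\mu=\eta\sqrt\tau$, where $\eta>0$ is a small constant fixed in Step 1. Define $w$ by the equation $k\lambda_1=\lambda_2$, where
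$$\lambda_1=wg'(x)+2\mu\varphi'(x+\tau),\qquad\lambda_2=g'(\tau)+2\mu\varphi'(x+\tau).$$
Lemma A.1(a) gives $g'(\tau)=\Theta(\tau^{-1/2})$. So for all sufficiently small $\eta$, we have $w>0$ and $w=\Theta(\sqrt\tau)$, with constants independent of $\eta$.

**The instance.** The space has an orthonormal basis consisting of $e_0$, a vector $e_b$ for each group, and a vector $f_i$ for each vertex. The rank is $r=n/k+1$.

An edge $ij$, with $b=b(i)$ and $b'=b(j)$, defines four *pairs* $(p,p')$:
$$(e_b,f_i),\quad(e_{b'},f_j),\quad\Big(\frac{e_b+e_{b'}}{\sqrt2},\frac{f_i-f_j}{\sqrt2}\Big),\quad\Big(\frac{e_b-e_{b'}}{\sqrt2},\frac{f_i+f_j}{\sqrt2}\Big).$$
Each pair contributes four columns:

- direction $p$, with weight $w$;
- direction $p'$, with weight $1$;
- directions $(qe_0+p\pm p')/\sqrt{q^2+2}$, each with weight $\mu$.

There are $4|E|=2\Delta n$ pairs, and $\|W\|_F^2=\Theta(n)$.

To bound $F^*$ from above, add $e_0$ to an optimal subspace. This gives a projection $P$ with $Pe_0=e_0$, $\operatorname{tr}P\le r+1$ and $F(P)\ge F^*$.

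**Step 1: one pair.** Put $T=p^\top Pp$, $T'=p'^\top Pp'$ and $S=p^\top Pp'$. The pair contributes
$$\Psi=wg(T)+g(T')+\mu\varphi(T+T'+2S)+\mu\varphi(T+T'-2S).$$
Let $\Psi_0$ be the value at $(T,T',S)=(x,\tau,0)$. Define the pair's *deviation* by
$$\delta=\max\big\{|T-x|,\ |\sqrt{T'/\tau}-1|\big\}.$$
Lemma A.1(c), applied at $x$ and at $\tau$, shows that $wg(T)+g(T')$ lies at least $c_1\sqrt\tau\,\delta^2$ below its tangent plane at $(x,\tau)$. Here $c_1>0$ is independent of $\eta$.

Put $y_0=x+\tau$ and $\xi=T+T'-y_0$. The function $\varphi$ is bounded, and is smooth near $x$. So throughout its domain,
$$\sum_\pm\varphi(y_0+\xi\pm2S)=2\varphi(y_0)+2\varphi'(y_0)\xi+4\varphi''(y_0)S^2+O(\xi^2+|S|^3).$$
We have $|\xi|\le3\delta$ and $|S|\le\sqrt{T'}\le\min\{1,\sqrt\tau(1+\delta)\}$. The remainder is therefore $O(\delta^2+\tau^{3/2})$.

Fix $\eta$ small enough that $\mu$ times the $O(\delta^2)$ term is at most $\frac12c_1\sqrt\tau\,\delta^2$. With $\beta=4\mu\varphi''(y_0)=\Theta(\sqrt\tau)$, we obtain
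$$\Psi\le\Psi_0+\lambda_1(T-x)+\lambda_2(T'-\tau)+\beta S^2-\tfrac12c_1\sqrt\tau\,\delta^2+O(\tau^2).\tag{4}$$
When $\delta=0$, the same expansion gives the two-sided estimate
$$\Psi=\Psi_0+\beta S^2+O(\tau^2).\tag{5}$$

**Step 2: the linear terms.** Summing over pairs,
$$\sum pp^\top=2\Delta k\sum_be_be_b^\top,\qquad\sum p'p'^\top=2\Delta\sum_if_if_i^\top.$$
Since $k\lambda_1=\lambda_2$ and $x+k\tau=1$, the linear terms in (4) sum to
$$2\Delta\lambda_2\,(\operatorname{tr}P-1-n/k)\le2\Delta\lambda_2=O(\tau^{-1/2}).\tag{6}$$

**Step 3: one edge.** For each vertex put $\alpha_i=e_{b(i)}^\top Pf_i$, and let $z_i$ be $\alpha_i/\sqrt{x\tau}$ clipped to $[-1,1]$. For an edge $e=ij$, put $\alpha'=e_{b'}^\top Pf_i$ and $\alpha''=e_b^\top Pf_j$. Its four pairs satisfy
$$\begin{aligned}\sum S^2&=\alpha_i^2+\alpha_j^2+\tfrac12(\alpha_i-\alpha_j)^2+\tfrac12(\alpha'-\alpha'')^2\\&\le(\alpha_i^2+\alpha'^2)+(\alpha_j^2+\alpha''^2)+\tfrac12(\alpha_i-\alpha_j)^2.\end{aligned}\tag{7}$$

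Let $\delta_e$ be the largest of their four deviations. Consider the $2\times2$ block of $P$ on $e_b,e_{b'}$. Its diagonal entries are within $\delta_e$ of $x$. Its off-diagonal entry is half the difference of the last two values of $T$, so it has magnitude at most $\delta_e$. The block thus has norm at most $\min\{1,x+2\delta_e\}$. Using $P=P^2$,
$$\alpha_i^2+\alpha'^2\le\min\{1,x+2\delta_e\}\,\|Pf_i\|^2\le x\tau+O(\tau)(\delta_e+\delta_e^2).$$
The same bound holds for $\alpha_j^2+\alpha''^2$.

Also, $|\alpha_i|\le\|Pe_b\|\|Pf_i\|\le\sqrt{x\tau}+O(\sqrt\tau\,\delta_e)$. Hence $\alpha_i=\sqrt{x\tau}\,z_i+O(\sqrt\tau\,\delta_e)$, and likewise for $j$. Substituting in (7),
$$\sum S^2\le x\tau\big(2+\tfrac12(z_i-z_j)^2\big)+O(\tau)(\delta_e+\delta_e^2).\tag{8}$$

**Step 4: the upper bound.** The convex function $\sum_{ij\in E}\frac12(z_i-z_j)^2$ is maximized over $[-1,1]^n$ at a sign vector, so it is at most $2\,\mathrm{mc}(G)$. For large $k$, the penalty in (4) absorbs the error in (8):
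$$O(\beta\tau)(\delta_e+\delta_e^2)-\tfrac12c_1\sqrt\tau\,\delta_e^2\le O(\tau^{5/2}).$$
Combining (4), (6) and (8) gives
$$F^*\le4|E|\Psi_0+2\beta x\tau\big(|E|+\mathrm{mc}(G)\big)+O(\tau^2n+\tau^{-1/2}).\tag{9}$$

**Step 5: the lower bound.** Let $z\in\{\pm1\}^n$ be a maximum cut. Take the span of $e_0$ and the orthonormal vectors
$$\sqrt x\,e_b+\sqrt\tau\sum_{i:\,b(i)=b}z_if_i,$$
one for each group. This subspace has dimension $r$. Adjacent vertices lie in different groups, so every pair has deviation zero. Moreover $\alpha_i=\sqrt{x\tau}\,z_i$ and $\alpha'=\alpha''=0$. By (5) and the equality in (7),
$$F^*\ge4|E|\Psi_0+2\beta x\tau\big(|E|+\mathrm{mc}(G)\big)-O(\tau^2n).\tag{10}$$

**Step 6: the gap.** Between the two cases of Fact A.4, the main term of (9) and (10) changes by at least $2\beta x\tau\gamma n=\Theta(\tau^{3/2}n)$. This dominates both error terms once $k$ and $n/k^2$ exceed absolute constants. Since $\|W\|_F^2=\Theta(n)$, accuracy $c'k^{-3/2}$ distinguishes the cases, for an absolute $c'>0$.

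Given $\epsilon\le\epsilon_0$, choose the largest even $k$ with $\epsilon\le c'k^{-3/2}$. The reduction takes polynomial time, and $r/\epsilon^{2/3}=\Theta(n)$ with absolute constants. Both assertions follow. ∎

### A.4 Proofs for Section 4

Throughout, $\|W\|_F=1$, so $\sum_ia_i=1$.

#### A.4.1 Enumerating Bases

We start with a constructive form of the standard covering bound for ellipsoids.

**Lemma A.5 (Covering).** Let $\mathcal L$ be a linear map with $\|\mathcal L\|_F^2\le A$, and let $J=\lceil2AB/\delta^2\rceil$. One can list at most $8^J$ vectors, in polynomial time each, such that $\mathcal Lz$ is within $\delta$ of a listed vector whenever $\|z\|^2\le B$.

*Proof.* In singular coordinates, $\mathcal Lz$ has entries $y_j=\sigma_jz_j$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. We have $\sum_j|y_j|\le\sqrt{AB}$ and $\sum_{j>J}y_j^2\le AB/J\le\delta^2/2$.

Drop the entries after the $J$-th, and round the others toward zero to multiples of $\delta/\sqrt{2J}$. The total squared error is at most $\delta^2$. The multipliers form a vector in $\mathbb Z^J$ of $\ell_1$ norm at most $J$. There are at most $2^J\binom{2J}J\le8^J$ such vectors. ∎

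*Proof of Theorem 4.1.* Apply Lemma A.5 to the map $V\mapsto W^\top V$ on $\mathbb R^{d\times r}$, with $A=B=r$ and $\delta=\epsilon/3$. For each listed $y$, minimize $\|W^\top V-y\|_F$ to within $\delta$ over the convex set $\|V\|_{\mathrm{op}}\le1$.

If $V^*$ is an optimal orthonormal basis, one solution has $\|W^\top(V-V^*)\|_F\le3\delta=\epsilon$. By (1), the best solution has $F(VV^\top)\ge F^*-2\epsilon$. Apply Lemma 2.2 to a rank-$r$ projection whose range contains its columns. ∎

#### A.4.2 Enumerating Residuals

The regularization in the next proof is the one used for ridge leverage scores (Cohen et al., 2017).

**Lemma A.6 (Residual List).** In time $2^{O(r/\epsilon)}\mathrm{poly}(d,m)$, one can list $2^{O(r/\epsilon)}$ vectors in $[0,1]^m$ with the following property. For every rank-$r$ projection $P$, with residuals $s_i=1-\|Pu_i\|^2$, some listed $s'$ has $\sum_ia_iD(s_i,s_i')=O(\epsilon)$.

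*Proof.* We first show that any positive weights $b_i$ admit a list of size $2^{O(r/\epsilon)}$ such that
$$\sum_ib_is_i\le2\quad\Longrightarrow\quad\sum_ib_i(s_i-s_i')^2\le\epsilon\ \text{ for some listed }s'.\tag{11}$$

Let $M=\sum_ib_iu_iu_i^\top$, and let $P_0$ project onto its top $r$ eigenvectors. Note that $\sum_ib_is_i=\operatorname{tr}((I-P)M)$. If $\operatorname{tr}((I-P_0)M)>2$, no $P$ meets the hypothesis and we return the empty list.

Otherwise put $H=M+I/r$ and $Z=(P-P_0)H^{1/2}$. Under the hypothesis, both $(I-P)M^{1/2}$ and $(I-P_0)M^{1/2}$ have Frobenius norm at most $\sqrt2$. Hence
$$\|Z\|_F^2=\|(P-P_0)M^{1/2}\|_F^2+\|P-P_0\|_F^2/r\le8+2.$$
The linear map $Z\mapsto(\sqrt{b_i}\,u_i^\top ZH^{-1/2}u_i)_i$ sends this $Z$ to $(\sqrt{b_i}\,u_i^\top(P-P_0)u_i)_i$. Its squared Frobenius norm is $\operatorname{tr}(MH^{-1})\le3r$, because the top $r$ eigenvalues contribute at most $r$ and the others at most $2r$. Since $P_0$ is known, Lemma A.5 proves (11). Clipping the entries of $s'$ to $[0,1]$ only helps.

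Now use (11) twice. With $b=a$, it lists a vector $\tilde s$ with $\sum_ia_i(s_i-\tilde s_i)^2\le\epsilon$. For each listed $\tilde s$, put $\omega_i=\tilde s_i+\sqrt\epsilon$ and apply (11) with $b_i=a_i/\omega_i$. For the correct $\tilde s$,
$$\sum_ib_is_i\le1+\epsilon^{-1/2}\sum_ia_i|s_i-\tilde s_i|\le2.$$
So some $s'$ in the second-round lists has $\sum_ia_i(s_i-s_i')^2/\omega_i\le\epsilon$.

To bound $D$, factor it:
$$D(s,s')=(\sqrt s-\sqrt{s'})^2\big(\sqrt s+\tfrac12\sqrt{s'}\big)\le\min\Big\{\frac{(s-s')^2}{\sqrt s},\ |s-s'|^{3/2}\Big\}.$$
If $\omega_i\le2s_i$, the first bound gives $D(s_i,s_i')\le2(s_i-s_i')^2/\omega_i$.

Otherwise $\omega_i\le2(|s_i-\tilde s_i|+\sqrt\epsilon)$, and also $\omega_i\le2$. The second bound and Young's inequality then give
$$D(s_i,s_i')\le\frac{(s_i-s_i')^2}{\omega_i}+\omega_i^3\le\frac{(s_i-s_i')^2}{\omega_i}+16\big((s_i-\tilde s_i)^2+\epsilon\big).$$
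Summing with weights $a_i$ gives at most $34\epsilon$. ∎

#### A.4.3 Rounding to a Projection

A matrix $0\preceq X\preceq I$ of trace $r$ is an average of projections onto sets of its eigenvectors (see Warmuth and Kuzmin, 2008). Sampling from that average can give constant relative variance, which is too much near the kink of the loss. We use a random walk on projections instead. Mei et al. (2017) used random tangent directions in a related way, to compare local optima with a semidefinite relaxation.

**Lemma A.7 (Low-Variance Rounding).** Let $X\in\mathbb R^{n\times n}$ satisfy $0\preceq X\preceq I$ and $\operatorname{tr}X=r$. Suppose that $r-\operatorname{tr}(PX)\ge\nu\ge32$ for every rank-$r$ projection $P$. For $\xi\in(0,1)$, one can sample a rank-$r$ projection $P$ in time $\mathrm{poly}(n,1/\xi)$ such that, for every unit vector $u$,
$$|\mathbb Et-x|\le\xi,\qquad\mathbb E(t-x)^2\le\frac{32x^2}\nu+\xi,$$
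where $t=u^\top Pu$ and $x=u^\top Xu$.

*Proof.* Start from any rank-$r$ projection. Given the current $P$, put
$$A=P(I-X)P,\qquad B=(I-P)XP,\qquad C=(I-P)X(I-P).$$
Then $A,C\succeq0$ and $X-P=C-A+B+B^\top$. Both $A$ and $C$ have trace $\nu_P=r-\operatorname{tr}(PX)\ge\nu$.

Let $\Gamma$ be a matrix of independent uniform signs, and let $\eta\le n^{-2}$. Define the next projection $P_+$ by
$$Z=\sqrt{\eta/\nu_P}\;C^{1/2}\Gamma A^{1/2}+\eta B,\qquad P_+=e^{Z-Z^\top}Pe^{Z^\top-Z}.$$
We have $Z=(I-P)ZP$ and $\|Z\|_{\mathrm{op}}=O(n\sqrt\eta)$. Expanding the exponentials gives, in operator norm,
$$P_+=P+Z+Z^\top+ZZ^\top-Z^\top Z+O(n^3\eta^{3/2}).$$
Since $\mathbb E\,\Gamma A\Gamma^\top=\mathbb E\,\Gamma^\top C\Gamma=\nu_PI$, the quantity $t_+=u^\top P_+u$ satisfies
$$\begin{aligned}\mathbb E[t_+-t\mid P]&=\eta(x-t)+O(n^3\eta^{3/2}),\\ \mathbb E[(t_+-t)^2\mid P]&=\frac{4\eta}{\nu_P}(u^\top Au)(u^\top Cu)+O(n^3\eta^{3/2}).\end{aligned}$$

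Here $u^\top Au\le t$ and $u^\top Cu=\|X^{1/2}(u-Pu)\|^2\le2(x+t)$. With $y=t-x$, we also have $t(x+t)\le4(x^2+y^2)$. Using $\nu\ge32$, we get
$$\begin{aligned}\mathbb Ey_+&=(1-\eta)\mathbb Ey+O(n^3\eta^{3/2}),\\ \mathbb Ey_+^2&\le(1-\eta)\mathbb Ey^2+32\eta x^2/\nu+O(n^3\eta^{3/2}).\end{aligned}$$
Take $\eta$ to be a small multiple of $\xi^2/n^6$, and run $\lceil\eta^{-1}\ln(2/\xi)\rceil$ steps. ∎

*Proof of Theorem 4.2.* Each $F_{s'}$ is concave by Lemma A.1(d), and $F_{s'}\le F$. By Lemma A.6, one of them takes a value of at least $F^*-O(\epsilon)$ at an optimal projection. The matrix kept in step 3 therefore satisfies $F(X)\ge F^*-O(\epsilon)$.

The matrix $X'=(1-\theta)X\oplus\frac\theta2I_{2r}$ has trace $r$. Every rank-$r$ projection $P$ has $\operatorname{tr}(PX')\le(1-\theta)r+\theta r/2$. So Lemma A.7 applies with $\nu=\sqrt r/2$ once $r\ge4096$. We use it with $\xi=r^{-2}$.

Extend $u_i$ by zeros, and put $x_i=u_i^\top X'u_i$ and $t_i=u_i^\top Pu_i$. We claim that
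$$\mathbb E\sqrt{t_i}\ge\sqrt{x_i}-O(r^{-1/2}).$$
This is immediate if $x_i\le1/r$. Otherwise it follows from Lemma A.7 and the inequality
$$\sqrt t\ge\sqrt x+\frac{t-x}{2\sqrt x}-\frac{(t-x)^2}{2x^{3/2}}.$$

Also $\sqrt{x_i}\ge\sqrt{u_i^\top Xu_i}-\theta$. Since $h$ is convex, increasing and $2$-Lipschitz, Jensen's inequality gives
$$\mathbb E\,g(t_i)\ge h\big(\mathbb E\sqrt{t_i}\big)\ge g(u_i^\top Xu_i)-O(r^{-1/2}).$$

The upper-left block of $P$ has rank at most $r$ and lies between $0$ and $I$. By monotonicity, the projection $\widehat P$ chosen in step 5 satisfies
$$\mathbb E\,F(\widehat P)\ge F^*-O(\epsilon+r^{-1/2}).$$
The deficit $F^*-F(\widehat P)$ is nonnegative, so Markov's inequality and Lemma 2.2 give the error bound. The running time is dominated by the $2^{O(r/\epsilon)}$ convex programs. Rescaling $\epsilon$ by a constant gives the last assertion. ∎
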